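# A Short Proof of the Error Formula for the Data Averaging Estimator via Convexity

Claude

*Autonomous unpublished manuscript*

This note gives a short proof of the main theorem of Wang et al. [2023], their Theorem 3, which determines the asymptotic mean squared error of the data averaging estimator. The proof also weakens their growth condition $p^3(\log(p))^4\log(N)/N\to0$ to $p^2/N\to0$.

## A The estimator and the main result

Consider the linear model $y_i=X_i^\top\boldsymbol\beta+\varepsilon_i$, $i=1,\ldots,N$, where $X_i=(1,Z_i^\top)^\top$ and $\boldsymbol\beta\in\mathbb R^{p+1}$. The dimension $p$ may depend on $N$. Let $\mathbf Z=(z_{i,j})$ be the $N\times p$ matrix with rows $Z_i^\top$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm.

**Assumption 1.** *The vectors $Z_1,\ldots,Z_N$ are i.i.d. $\mathcal N(\mathbf 0_p,\mathbf I_p)$. Given $\mathbf Z$, the errors are uncorrelated with mean $0$ and variance $\sigma_\varepsilon^2$. The number $r=N/(2p)$ is an integer.*

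The estimator splits the data into $2p$ groups of size $r$ by the selection rule of Wang et al. [2019], and applies least squares to the group averages. Ties have probability zero and are ignored.

> **Algorithm 1:** The data averaging estimator of Wang et al. [2023]
>
> 1. Set $\mathscr S_1=\{1,\ldots,N\}$.
> 2. For $j=1,\ldots,p$, let $\mathscr L_j$ and $\mathscr R_j$ index the $r$ smallest and the $r$ largest of $\{z_{i,j}:i\in\mathscr S_j\}$, and set $\mathscr S_{j+1}=\mathscr S_j\setminus(\mathscr L_j\cup\mathscr R_j)$.
> 3. Average $X_i^\top$ and $y_i$ over each of $\mathscr L_1,\mathscr R_1,\ldots,\mathscr L_p,\mathscr R_p$. Stack the averages into a $2p\times(p+1)$ matrix $\mathbf M$ and a vector $\bar{\mathbf y}$.
> 4. Return $\hat{\boldsymbol\beta}_{\mathrm A}=(\mathbf M^\top\mathbf M)^{-1}\mathbf M^\top\bar{\mathbf y}$.

Let $a_{k,r}$ be the expected average of the $r$ largest among $2kr$ independent standard normal variables.

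**Theorem A.1.** *Under Assumption 1, let $N\to\infty$ with $p^2/N\to0$. Then $\mathbf M^\top\mathbf M$ is invertible with probability tending to $1$, and*

$$\mathrm E\left\{\|\hat{\boldsymbol\beta}_{\mathrm A}-\boldsymbol\beta\|^2\mid\mathbf Z\right\}=(1+o_P(1))\frac{\sigma_\varepsilon^2}{N}\Big(1+p\sum_{k=1}^p a_{k,r}^{-2}\Big).\tag{A.1}$$

*If in addition $p\to\infty$, then*

$$\mathrm E\left\{\|\hat{\boldsymbol\beta}_{\mathrm A}-\boldsymbol\beta\|^2\mid\mathbf Z\right\}=(1+o_P(1))\frac{p^2\sigma_\varepsilon^2}{2\log(2p)N}.\tag{A.2}$$

**Remark 1.** *Theorem 3 of Wang et al. [2023] asserts (A.2) when $p\to\infty$ and $p^3(\log(p))^4\log(N)/N\to0$. These conditions imply $p^2/N\to0$, so Theorem A.1 contains it.*

The only earlier proof known to us is in the supplement to Wang et al. [2023]. It conditions on the $2p$ random thresholds of the selection rule (their Theorem C.1) and controls these thresholds by concentration inequalities for order statistics (their Section D). It then passes through seven propositions and two intermediate theorems, F.2 and F.3. Those two theorems also cover non-normal covariates, and we neither use nor reprove them. From that proof we keep the trace formula for the error and the plan of comparing with a diagonal matrix of squared tail means.

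The simplification comes from conditioning on the *groups* instead of the thresholds. This does not change the distribution of $\mathbf M$, but it makes $\mathbf M$ an affine function of a normal vector restricted to a convex set. Such a restriction preserves the Gaussian bound on fluctuations, so $\mathbf M$ is close to $\mathrm E\,\mathbf M$. A sign symmetry shows that the columns of $\mathrm E\,\mathbf M$ are exactly orthogonal. No threshold has to be estimated.

The idea of treating a selection event as a polyhedron is familiar from post-selection inference; see Lee et al. [2016]. We quote two classical results without proof: Weyl's inequality and Prékopa's theorem.

## B Technical lemmas

The facts in this section are standard, and none of them involves Algorithm 1.

**Lemma B.1.** *(Weyl's inequality) For matrices $\mathbf B_1,\mathbf B_2$ of the same size, the ordered singular values satisfy $|s_i(\mathbf B_1)-s_i(\mathbf B_2)|\le\|\mathbf B_1-\mathbf B_2\|$ for every $i$.*

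See Horn and Johnson [2013], Section 7.3.

**Lemma B.2.** *Let $W$ be a standard normal vector in $\mathbb R^d$ conditioned to lie in a nonempty open convex set $\mathcal K$. Then for every $\theta\in\mathbb R^d$,*

$$\mathrm E\exp\{\theta^\top(W-\mathrm E\,W)\}\le\exp(\|\theta\|^2/2).$$

This is a special case of an inequality of Hargé [2004]. We derive it from Theorem 6 of Prékopa [1973], which states that if $f(x,\theta)\ge0$ is jointly log-concave, then $\int f(x,\theta)\,\mathrm dx$ is log-concave in $\theta$.

*Proof.* Completing the square gives

$$g(\theta):=\log\mathrm E\exp(\theta^\top W)-\frac{\|\theta\|^2}{2}=\log\frac{\int\mathbf 1_{\mathcal K}(x)\exp(-\|x-\theta\|^2/2)\,\mathrm dx}{\int\mathbf 1_{\mathcal K}(x)\exp(-\|x\|^2/2)\,\mathrm dx}.$$

The integrand in the numerator is jointly log-concave, so the smooth function $g$ is concave. Hence $g(\theta)\le g(0)+\theta^\top\nabla g(0)=\theta^\top\mathrm E\,W$. □

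**Lemma B.3.** *Let $\xi_1,\ldots,\xi_n$, not necessarily independent, satisfy $\mathrm E\exp(t\xi_i)\le\exp(t^2/2)$ for all real $t$. Let $T$ be the average of the $m$ largest of them, where $1\le m<n$. Then $\mathrm E\,T\le(2\log(n/m))^{1/2}$.*

*Proof.* We use the usual argument for maxima; see Boucheron et al. [2013], Section 2.5. Applying Jensen's inequality twice,

$$\exp(t\,\mathrm E\,T)\le\mathrm E\exp(tT)\le\frac1m\sum_{i=1}^n\mathrm E\exp(t\xi_i)\le\frac nm\exp(t^2/2).$$

Take logarithms and set $t=(2\log(n/m))^{1/2}$. □

**Lemma B.4.** *For all $k,r\ge1$ we have $a_{k,r}\ge\pi^{-1/2}$. As $k\to\infty$, we have $a_{k,r}^2=(1+o(1))\,2\log(2k)$ uniformly in $r$.*

*Proof.* Put $b=(2\log(2k))^{1/2}$. Lemma B.3 gives $a_{k,r}\le b$.

For the lower bounds, split the $2kr$ normal variables $\xi_i$ into $r$ blocks of size $2k$. The sum of the $r$ largest variables is at least the sum of the block maxima. Thus, with $\eta=\max(\xi_1,\ldots,\xi_{2k})$,

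$$a_{k,r}\ge\mathrm E\,\eta\ge\mathrm E\max(\xi_1,\xi_2)=\tfrac12\mathrm E|\xi_1-\xi_2|=\pi^{-1/2}.$$

Let $\varphi$ be the standard normal density. If $b\ge2$, then $\Pr(\xi_1>b-2)\ge\varphi(b-1)$, so

$$\Pr(\eta\le b-2)\le\exp\{-2k\varphi(b-1)\}=\exp\{-(2\pi)^{-1/2}e^{b-1/2}\}\to0.$$

Since $\eta\ge(b-2)\mathbf 1_{\{\eta>b-2\}}-|\xi_1|$, we get $\mathrm E\,\eta\ge(1-o(1))b$. Neither $b$ nor $\mathrm E\,\eta$ depends on $r$. □

## C Distribution of the averaged observations

In this section we compute the mean of $\mathbf M$ and bound its fluctuation. Both results hold for all $p,r\ge1$. The columns of $\mathbf M$ are numbered $0,\ldots,p$, so that column $0$ is the vector of ones.

**Proposition 1.** *Under Assumption 1, the singular values of $\mathrm E\,\mathbf M$ are $(2p)^{1/2}$ and $2^{1/2}a_{k,r}$, $k=1,\ldots,p$.*

*Proof.* Fix $j\ge1$. Negating column $j$ of $\mathbf Z$ preserves the distribution of $\mathbf Z$. It exchanges $\mathscr L_j$ with $\mathscr R_j$ and leaves all other groups unchanged. The entries in column $j$ of $\mathbf M$ that belong to those other groups therefore change sign, and so they have mean $0$.

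The set $\mathscr S_j$ is determined by the first $j-1$ columns of $\mathbf Z$. Given these columns, $\{z_{i,j}:i\in\mathscr S_j\}$ are $2(p-j+1)r$ independent standard normal variables. Hence the two remaining entries in column $j$ have means $-a_{p-j+1,r}$ and $a_{p-j+1,r}$.

Thus columns $1,\ldots,p$ of $\mathrm E\,\mathbf M$ have disjoint supports, and each sums to zero. All $p+1$ columns are then orthogonal, so the singular values are their lengths. □

**Proposition 2.** *Under Assumption 1, $\mathrm E\|\mathbf M-\mathrm E\,\mathbf M\|\le9(p/r)^{1/2}$.*

*Proof.* Let $P=(L_1,R_1,\ldots,L_p,R_p)$ be a nonrandom ordered partition of $\{1,\ldots,N\}$ into sets of size $r$, and put $S_j=\bigcup_{\ell\ge j}(L_\ell\cup R_\ell)$. Algorithm 1 produces $P$ exactly when, for every $j$,

$$z_{i,j}<z_{i',j}\quad\text{for all }(i,i')\in\big(L_j\times(S_j\setminus L_j)\big)\cup\big((S_j\setminus R_j)\times R_j\big).$$

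These linear inequalities define a nonempty open convex set $\mathcal K_P\subset\mathbb R^{N\times p}$.

Any two of the sets $\mathcal K_P$ are mapped onto each other by a permutation of the rows. Such a permutation changes neither the distribution of $\mathbf Z$ nor the value of $\mathbf M$. So the distribution of $\mathbf M$ given $\mathbf Z\in\mathcal K_P$ is the same for every $P$, and hence equals its unconditional distribution. We may therefore fix $P$ and condition on $\mathbf Z\in\mathcal K_P$.

Let $h(i)\in\{1,\ldots,2p\}$ be the number of the group of $P$ containing $i$. For unit vectors $u\in\mathbb R^{2p}$ and $v=(v_0,\ldots,v_p)^\top$, we have on $\mathcal K_P$

$$u^\top\mathbf Mv=v_0\sum_{\ell=1}^{2p}u_\ell+\sum_{i=1}^N\sum_{j=1}^p\frac{u_{h(i)}v_j}{r}\,z_{i,j}.$$

Each group has $r$ members, so the squared coefficients of the $z_{i,j}$ sum to at most $1/r$. With $\boldsymbol\Delta=\mathbf M-\mathrm E\,\mathbf M$, Lemma B.2 yields

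$$\mathrm E\exp(t\,r^{1/2}u^\top\boldsymbol\Delta v)\le\exp(t^2/2),\qquad t\in\mathbb R.\tag{C.3}$$

We finish with the standard net argument; see Vershynin [2010]. Take maximal $1/4$-separated subsets $\mathcal U$ and $\mathcal V$ of the unit spheres of $\mathbb R^{2p}$ and $\mathbb R^{p+1}$. In each space, the open balls of radius $1/8$ around these points are disjoint and lie in a ball of radius $9/8$. Hence $|\mathcal U||\mathcal V|\le9^{3p+1}$.

Replacing unit vectors $u,v$ by their nearest points in $\mathcal U,\mathcal V$ changes $u^\top\boldsymbol\Delta v$ by at most $\|\boldsymbol\Delta\|/2$. Thus $\|\boldsymbol\Delta\|\le2\max_{u\in\mathcal U,v\in\mathcal V}u^\top\boldsymbol\Delta v$. By (C.3) and Lemma B.3 with $m=1$,

$$\mathrm E\|\boldsymbol\Delta\|\le2\left(\frac{2(3p+1)\log(9)}{r}\right)^{1/2}\le9\left(\frac pr\right)^{1/2}.$$

□

**Remark 2.** *Under the growth condition of Wang et al. [2023], the net argument can be skipped. By (C.3), each entry of $\mathbf M$ has variance at most $1/r$. Hence $\mathrm E\|\boldsymbol\Delta\|_F^2\le2p^2/r=4p^3/N\to0$, which is enough for the next section.*

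## D Proof of Theorem A.1

Let $\delta=\|\mathbf M-\mathrm E\,\mathbf M\|$. Since $p/r=2p^2/N\to0$, Proposition 2 and Markov's inequality give $\delta=o_P(1)$. By Proposition 1 and Lemma B.4, every singular value of $\mathrm E\,\mathbf M$ exceeds $1/2$. Lemma B.1 then gives

$$\max_{1\le i\le p+1}\left|\frac{s_i(\mathbf M)}{s_i(\mathrm E\,\mathbf M)}-1\right|\le2\delta=o_P(1).\tag{D.4}$$

In particular, $\mathbf M^\top\mathbf M$ is invertible with probability tending to $1$.

The groups are disjoint and determined by $\mathbf Z$. So, given $\mathbf Z$, the vector $\bar{\mathbf y}-\mathbf M\boldsymbol\beta$ of averaged errors has mean zero and covariance $(\sigma_\varepsilon^2/r)\mathbf I_{2p}$. Whenever $\mathbf M^\top\mathbf M$ is invertible, it follows that

$$\mathrm E\left\{\|\hat{\boldsymbol\beta}_{\mathrm A}-\boldsymbol\beta\|^2\mid\mathbf Z\right\}=\frac{\sigma_\varepsilon^2}{r}\operatorname{tr}\{(\mathbf M^\top\mathbf M)^{-1}\}=\frac{2p\sigma_\varepsilon^2}{N}\sum_{i=1}^{p+1}s_i(\mathbf M)^{-2}.$$

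By (D.4) and Proposition 1,

$$\sum_{i=1}^{p+1}s_i(\mathbf M)^{-2}=(1+o_P(1))\Big(\frac1{2p}+\frac12\sum_{k=1}^pa_{k,r}^{-2}\Big),$$

which proves (A.1).

Now let $p\to\infty$. By Lemma B.4, the terms with $k\le p/(\log(p))^2$ contribute at most $\pi p/(\log(p))^2$ to $\sum_ka_{k,r}^{-2}$. For the other $(1+o(1))p$ terms, $\log(2k)/\log(2p)\to1$ uniformly, so the same lemma gives $a_{k,r}^2=(1+o(1))\,2\log(2p)$ uniformly. Therefore

$$\sum_{k=1}^pa_{k,r}^{-2}=(1+o(1))\frac{p}{2\log(2p)}.$$

Substituting this into (A.1) gives (A.2). □
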